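# Dimension Reduction for Doubling Subsets of Euclidean Space with O(log log n) Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every $n$-point subset of Euclidean space with doubling dimension $D$ embeds with distortion $1+\varepsilon$ into $O(\varepsilon^{-4}D\log\log n)$ dimensions. For fixed $D$, this is exponentially smaller than the Johnson–Lindenstrauss bound, which to our knowledge was the best known at any constant distortion. The proof alternates two steps. The first reconfigures the current embedding by optimal transport, so that half of the target directions become free around every data point. The second fills those directions with Gaussian processes drawn independently on local clusters. The same analysis embeds the $(1-\delta)$-snowflake of any doubling Euclidean set in a dimension that grows only logarithmically in $1/\delta$.

## 1 Introduction

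The Johnson–Lindenstrauss (JL) lemma [13] is a basic tool in proximity search, clustering and kernel approximation. It maps any $n$ points of Euclidean space into $O(\varepsilon^{-2}\log n)$ dimensions and preserves all distances up to a factor $1+\varepsilon$. This is optimal in the worst case [16].

The bound takes no account of the intrinsic dimension of the data. A standard measure of the latter is the doubling dimension $D$, and volume arguments force only $\Omega(D)$ coordinates. Lang and Plaut [15] and Gupta, Krauthgamer and Lee [10] asked whether doubling subsets of Euclidean space admit dimension reduction governed by $D$ in place of $\log n$. The known positive results relax the goal: they let the distortion grow with $n$, preserve only some distances, or replace the metric by a fractional power of itself (Section 2.1).

As far as we know, even the following weak form has remained open. *For constant $D$, can all distances be preserved up to a constant factor in $o(\log n)$ dimensions?* We answer it affirmatively. Our contributions are:

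**1.** A reconfiguration that moves a Lipschitz map very little, barely changes its Lipschitz constant, and makes half of its singular values negligible at every data point (Section 3.1).

**2.** An embedding of every $n$-point Euclidean set with distortion $1+\varepsilon$ into $O(\varepsilon^{-4}D\log\log n)$ dimensions. For fixed $\varepsilon$, this is within a factor $O(\log\log n)$ of the volume lower bound for every such set (Section 3.2).

**3.** An embedding of the metric $|x-y|^{1-\delta}$ with distortion $1+\varepsilon$ into $O(\varepsilon^{-4}D\log(2D/(\varepsilon\delta)))$ dimensions, for any number of points. The earlier dependence on $1/\delta$ was polynomial (Section 3.2).

We do not decide the strongest form of the Lang–Plaut question, which allows no dependence on $n$. Our results are compatible with a negative answer to it.

## 2 Related Work

We review embeddings of doubling sets (Section 2.1), and then the ideas and tools on which our construction draws (Section 2.2).

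### 2.1 Dimension Reduction for Doubling Sets

A metric space has doubling dimension at most $D$ if every ball is covered by $2^D$ balls of half the radius. We always take $D\ge1$. A map has distortion at most $A$ if, after rescaling, it multiplies every distance by a factor in $[1,A]$.

For general doubling metrics, Abraham, Bartal and Neiman [1] obtain dimension $O(D/\theta)$ with distortion $O(\log^{1+\theta}n)$. Chan, Gupta and Talwar [7] obtain dimension $O(D\log\log n)$ with distortion $O(\log n/\sqrt{\log\log n})$. We reach the latter dimension with distortion $1+\varepsilon$ when the input is Euclidean. Indyk and Naor [12] preserve approximate nearest neighbors in a dimension governed by $D$. Recent bounds for Gaussian kernel distances [8] assume that the data lie on a manifold.

Assouad [3] showed that snowflakes of doubling metrics embed in bounded dimension. Naor and Neiman [18] made the dimension independent of $\delta$, with a distortion that grows as $\delta\to0$.

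The closest works are those of Gottlieb and Krauthgamer [9] and Bartal, Recht and Schulman [4], which achieve distortion $1+\varepsilon$ for snowflakes of Euclidean sets. For fixed $\delta$, their dimensions are $\tilde O(\varepsilon^{-4}D^2)$ and $\tilde O(\varepsilon^{-3}D)$, respectively. In Theorem 4 only, we use the following form of the main theorem of [9]. For $\varepsilon<1/4$ and $\delta\le1/2$, the $(1-\delta)$-snowflake of a finite Euclidean set embeds with distortion $1+\varepsilon$ in dimension $\mathrm{poly}(D,1/\varepsilon,1/\delta)$.

### 2.2 Data Reconfiguration and Clustered Gaussian Processes

The form of our clustered processes follows the work of Hoang, Hoang, Pham and Woodruff [11] on sparse spectrum Gaussian processes. To reduce the number of random features, they first move the data into concentrated clusters, using an encoder from which the data can be reconstructed. They approximate a Gaussian kernel within clusters, set it to zero between clusters, and add up the cost over geometric bands. Similarly, we reconfigure a partially built embedding, once per band of distances. We use an explicit transport map where they use a trained encoder, and none of their theorems is needed.

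Several other ingredients have earlier sources. Gaussian kernel features on clusters appear in [4, 9], and the local lemma is used for doubling sets in [1, 7, 18]. Adding normal oscillations to make up a metric defect is Nash's idea [19]. Tao [20] used such orthogonality across scales to embed the Heisenberg group. Our reconfiguration is related to Bate's flattening perturbations of Lipschitz maps [5], and it rests on the volume principle behind Alexandrov's maximum principle.

We use three standard tools. The first is the following.

**Theorem 1 (Brenier [6], McCann [17]).** *Let $p,p'$ be probability densities on $\mathbb R^k$ with finite second moments. There is a convex function $U$ whose gradient pushes $p$ forward to $p'$. For $p$-almost every $x$,*
$$p(x)=p'(\nabla U(x))\det\nabla_a^2U(x),$$
*where $\nabla_a^2U$ is the absolutely continuous part of the distributional Hessian.*

The second is Kirszbraun's theorem [14]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

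The third is the local lemma [2]. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but $\Delta$ of the others. If $ep(\Delta+1)\le1$, then with positive probability none occurs.

## 3 Provable Dimension Reduction with Improved Target Dimension

We first prove a general bound under three conditions on the data (Section 3.1). We then verify the conditions for finite sets and for snowflakes (Section 3.2).

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The Jacobian of $f$ is $J_f$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$ and are padded with zeros.

### 3.1 A General Bound on the Target Dimension

#### 3.1.1 Embedding Scheme and Metric Defect

We build a 1-Lipschitz map $f$ into $\mathbb R^k$, working from large distances to small ones. Where $f$ is smooth, its *metric defect* $S=I-J_f^\top J_f$ is positive semidefinite. A Gaussian process with kernel $\exp(-\frac12(x-y)^\top S(x-y))$ is of bounded variance, and its short increments have variance close to $(x-y)^\top S(x-y)$. Adding copies of it in directions orthogonal to the range of $J_f$ therefore restores short distances.

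The obstacle is that each addition uses up target directions. We recover them by composing $f$ with maps $y\mapsto y-\nabla V(y)$, for potentials $V$ of the following kind.

**Lemma 1.** *For every $Z\subset\mathbb R^k$ with $|Z|\le2^k$, there is a smooth function $V:\mathbb R^k\to\mathbb R$ such that*
$$|\nabla V|\le1,\qquad 0\preceq\nabla^2V\preceq I,\qquad |\nabla^3V[v,w]|\le2|v||w|$$
*everywhere, and $\det\nabla^2V(y)\ge(2\pi ek)^{-k/2}$ for every $y\in Z$.*

*Proof.* If $Z$ is empty, take $V=0$. Otherwise, apply Theorem 1 with $p$ the uniform mixture of the Gaussians $\mathbf N(y,I)$ over $y\in Z$, and with $p'$ uniform on the unit ball. Since $p>0$ everywhere, $U$ is finite and 1-Lipschitz. Put $V(y)=\mathbb E\,U(y+\xi)$, where $\xi\sim\mathbf N(0,I)$.

The function $V$ is convex and 1-Lipschitz. Gaussian integration by parts gives
$$\nabla^2V(y)v=\mathbb E[\langle\xi,v\rangle\nabla U(y+\xi)],$$
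$$\nabla^3V(y)[v,w]=\mathbb E[(\langle\xi,v\rangle\langle\xi,w\rangle-\langle v,w\rangle)\nabla U(y+\xi)].$$
These identities imply the derivative bounds.

The singular part of the Hessian of $U$ is positive semidefinite, so $\nabla^2V(y)\succeq\mathbb E\nabla_a^2U(y+\xi)$. The unit ball has volume at least $(2/\sqrt k)^k$. For $y\in Z$ we also have $p(y+\xi)\ge2^{-k}(2\pi)^{-k/2}e^{-|\xi|^2/2}$. Concavity of $\log\det$ now gives
$$\log\det\nabla^2V(y)\ge k\log\frac2{\sqrt k}+\mathbb E\log p(y+\xi)\ge-\frac k2\log(2\pi ek).\qquad\square$$

The lemma needs only $k\ge\log_2|Z|$. This is why the target dimension will be logarithmic in the size of a local cluster.

#### 3.1.2 Conditions on the Data

Let $X$ be a finite subset of a Hilbert space $\mathcal H$. Let $0<\varepsilon\le1/100$, and let $d,K$ be positive integers.

**Condition 1.** The doubling dimension of $X$ is at most $D$.

**Condition 2.** There is a map $\iota:X\to\mathbb R^d$ with $(1-\varepsilon)|x-y|\le|\iota(x)-\iota(y)|\le|x-y|$.

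**Condition 3.** For every $b>0$, there is a 1-Lipschitz map $c_b:X\to\mathcal H$ with $|c_b(x)-x|\le b$ such that, for every integer $i\ge1$,
$$|x-y|\le2^{-iK}b\quad\Longrightarrow\quad|c_b(x)-c_b(y)|\le\varepsilon^i|x-y|.$$

Condition 2 supplies a preliminary embedding. Condition 3 says that small clusters can be collapsed, which lets us treat widely separated scales independently. Both $d$ and $K$ enter the final bound only through their logarithms.

#### 3.1.3 Main Results

**Theorem 2.** *Under Conditions 1–3, there is a map $F:X\to\mathbb R^m$ with $m=O(\varepsilon^{-4}D\log(dKD/\varepsilon))$ such that, for all $x,y\in X$,*
$$(1-12\varepsilon)|x-y|\le|F(x)-F(y)|\le(1+3\varepsilon)|x-y|.$$

**Proof Sketch.** The complete proof is in Appendix A. Let $Q$ be a large polynomial in $dKD/\varepsilon$.

First, Lemma 3 applies Lemma 1 repeatedly on overlapping clusters. The determinant bound survives averaging between clusters, so after $Q^3$ steps half of the singular values are at most $1/Q$.

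Second, Lemma 4 adds Gaussian processes in the freed directions. Distant clusters are independent, so the local lemma applies. It restores every distance in a band spanning a ratio $Q^{\Theta(1/\varepsilon)}$.

Together these steps increase the Lipschitz constant by a factor of only $1+O(1/Q)$. Lemma 5 can therefore treat $O(K/\varepsilon)$ consecutive bands in the same coordinates.

Finally, Condition 3 lets us add such blocks of bands over all scales. A direct sum of $O(1/\varepsilon)$ shifted copies covers the gaps between bands.

### 3.2 Target Dimension for Finite Sets and Snowflakes

**Theorem 3.** *Let $n\ge16$ and $0<\varepsilon<1$. Every $n$-point subset of a Hilbert space with doubling dimension at most $D$ embeds with distortion $1+\varepsilon$ into $\mathbb R^m$, where*
$$m=O(\varepsilon^{-4}D\log\log n).$$

*Proof.* If $\varepsilon\le1/\log n$, the JL lemma already gives the claim. Otherwise, apply Theorem 2 with accuracy $\varepsilon/100$. We may assume $D\le\log_2n$. The JL lemma gives Condition 2 with $d=O(\varepsilon^{-2}\log n)$. Lemma 6 in Appendix B gives Condition 3 with $K=\lceil\log_2n\rceil$. Hence $\log(dKD/\varepsilon)=O(\log\log n)$. $\square$

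**Theorem 4.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$. Let $Z$ be any subset of a Hilbert space with doubling dimension at most $D$. Then $(Z,|x-y|^{1-\delta})$ embeds with distortion $1+\varepsilon$ into $\mathbb R^m$, where*
$$m=O\Big(\varepsilon^{-4}D\log\frac{2D}{\varepsilon\delta}\Big).$$

*Proof.* Suppose first that $Z$ is finite, and work with accuracy $\varepsilon/100$. Lemma 7 in Appendix B realizes the snowflake isometrically as a set satisfying Condition 3 with $K=O(\delta^{-1}\log(2/\varepsilon))$. This set has doubling dimension at most $2D$. The theorem of [9] quoted in Section 2.1 gives Condition 2 with $d=\mathrm{poly}(D,1/\varepsilon,1/\delta)$. Theorem 2 now applies.

For infinite $Z$, normalize the embeddings of its finite subsets to be noncontracting and to vanish at a fixed base point. By compactness, they have a pointwise limit along a subnet, and this limit is the required embedding. $\square$

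## 4 Conclusion

Doubling subsets of Euclidean space admit nearly isometric embeddings in exponentially fewer dimensions than the JL lemma provides. Reconfiguration is the source of the saving, because it allows the same coordinates to be used at every scale. The remaining factor $\log\log n$ comes from making the errors of each stage inversely polylogarithmic in $n$. We do not claim that this factor or the exponent of $\varepsilon$ is optimal, and we have not analyzed the running time of the construction.

## A Intermediate Results for Theorem 2

Set
$$q=\lceil1/\varepsilon\rceil,\qquad P=14q,\qquad M=K+3,\qquad L=qM.$$
Choose integers $Q$ and $k$, with $k$ divisible by 4, such that
$$Q\ge C_0\max\{d,k,L/\varepsilon\},\qquad k\ge C_0\varepsilon^{-2}DP\log Q.\tag{1}$$
Here $C_0$ is a sufficiently large absolute constant. In the lemmas below, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $C_0$.

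To satisfy (1), take $Q=\lceil(C_1dKD/\varepsilon)^6\rceil$ with $C_1$ large in terms of $C_0$, and take the least admissible $k$. Then
$$k=O(\varepsilon^{-3}D\log(dKD/\varepsilon)).\tag{2}$$

Let $Y=\iota(X)\subset\mathbb R^d$. An *$a$-net* of $Y$ is a maximal subset whose pairwise distances are at least $a$. Conditions 1 and 2 and repeated halving give the packing bound
$$|N|\le(8b/a)^D\tag{3}$$
for every $a$-separated $N\subset Y$ of diameter at most $b$, where $b\ge a$. This bound is invariant under rescaling $Y$.

We begin with the weights that define the clusters.

**Lemma 2.** *For every $W>0$, there are functions $\psi_z\ge0$ on $\mathbb R^d$, indexed by $z\in\mathbb Z^d$, with the following properties. Write $\psi=(\psi_z)_z$ and $\chi_z=\psi_z^2$.*

1. *$\sum_z\chi_z=1$, and $\psi_z(x)>0$ implies $|x-Wz|\le W\sqrt d$.*
2. *The map $\psi:\mathbb R^d\to\ell_2$ is $\pi/(2W)$-Lipschitz.*
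3. *Each $\chi_z$ is $C^1$, and it is smooth on each closed cell of the grid $W\mathbb Z^d$. Within cells, for unit vectors $v,w$,*
$$\sum_z|\partial_v\chi_z|\le\pi/W,\qquad\sum_z|\partial_v\partial_w\chi_z|\le\pi^2d/W^2.$$

*Proof.* Let $\varphi(t)=\cos(\pi t/2)$ on $[-1,1]$, and let $\varphi=0$ elsewhere. Put $\psi_z(x)=\prod_i\varphi(x_i/W-z_i)$.

In one dimension, the two nonzero coordinates of $\psi$ are the cosine and sine of an angle that moves at speed $\pi/(2W)$. In $d$ dimensions, $\psi$ is a tensor product of such unit vectors. Its partial derivatives are therefore orthogonal and have length $\pi/(2W)$. This proves parts 1 and 2.

The function $\varphi^2$ is $C^1$, and Cauchy–Schwarz gives the first bound in part 3. The product formula gives $\sum_z|\partial_i\partial_j\chi_z|\le\pi^2/W^2$ for all $i,j$, which implies the second. $\square$

**Lemma 3 (Reconfiguration).** *Let $f:Y\to\mathbb R^k$ be 1-Lipschitz, and let $u>0$. There is a $C^1$ map $\tilde f:\mathbb R^d\to\mathbb R^k$ such that:*

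1. *$|\tilde f-f|\le u$ on $Y$;*
2. *$\|J_{\tilde f}\|\le1+1/Q$ everywhere;*
3. *$J_{\tilde f}$ is $Q^8/u$-Lipschitz in operator norm;*
4. *$\sigma_{k/2}(J_{\tilde f}(x))\le1/Q$ for every $x\in Y$.*

*Proof.* Rescale the domain and the target by the same factor so that $u=Q^4$. Extend $f$ to $\mathbb R^d$ by Kirszbraun's theorem, and put $f_0(x)=\mathbb Ef(x+\xi)$ with $\xi\sim\mathbf N(0,I_d)$. Then $|f_0-f|\le\sqrt d$ and $\|J_{f_0}\|\le1$. Integration by parts shows that $J_{f_0}$ is 1-Lipschitz.

Use Lemma 2 with $W=Q^5$. Let $N$ be a $Q^{-6}$-net of $Y$, and let $N_z=\{x\in N:\psi_z(x)>0\}$. By (3) and (1),
$$|N_z|\le(16\sqrt d\,Q^{11})^D\le Q^{12D}\le2^k.$$

Put $T=Q^3$. For $0\le t<T$, let $V_{t,z}$ be the potential of Lemma 1 for the set $f_t(N_z)$, and define
$$f_{t+1}(x)=f_t(x)-\sum_z\chi_z(x)\nabla V_{t,z}(f_t(x)).$$
We take $\tilde f=f_T$. Each step moves every value by at most 1, so $|\tilde f-f|\le\sqrt d+Q^3\le u$. This proves part 1.

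*First derivatives.* Put $H_t(x)=\sum_z\chi_z(x)\nabla^2V_{t,z}(f_t(x))$. Then $0\preceq H_t\preceq I$, and Lemma 2 gives
$$\|J_{f_{t+1}}-(I-H_t)J_{f_t}\|\le\pi/W.$$
Consequently, for every $t\le T$,
$$\|J_{f_t}-(I-H_{t-1})\cdots(I-H_0)J_{f_0}\|\le\pi Q^{-2}.\tag{4}$$
This proves part 2 and shows that $\|J_{f_t}\|\le2$ throughout.

*Second derivatives.* Within a grid cell, for unit vectors $v,w$,
$$\begin{aligned}\partial_v\partial_wf_{t+1}={}&(I-H_t)\partial_v\partial_wf_t-\sum_z\chi_z\nabla^3V_{t,z}[\partial_vf_t,\partial_wf_t]\\&-\sum_z\nabla^2V_{t,z}\big((\partial_v\chi_z)\partial_wf_t+(\partial_w\chi_z)\partial_vf_t\big)-\sum_z(\partial_v\partial_w\chi_z)\nabla V_{t,z}.\end{aligned}$$
The three sums have total norm at most $8+4\pi/W+\pi^2d/W^2\le9$. The Jacobians are continuous across cells. Hence $J_{f_T}$ is Lipschitz with constant $1+9T\le Q^4=Q^8/u$, which proves part 3.

*Singular values.* Fix $x\in N$. Whenever $\chi_z(x)>0$, we have $x\in N_z$. Lemma 1 and concavity of $\log\det$ therefore give
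$$\det H_t(x)\ge(2\pi ek)^{-k/2}\ge Q^{-k/2}.$$
All eigenvalues of $H_t(x)$ lie in $[0,1]$, so at most $k/4$ of them are below $Q^{-2}$. It follows that
$$\prod_{i\le k/2}\sigma_i(I-H_t(x))\le(1-Q^{-2})^{k/4}.$$
The left side is the operator norm of an exterior power, so it is submultiplicative. Thus
$$\sigma_{k/2}\big((I-H_{T-1}(x))\cdots(I-H_0(x))\big)\le(1-Q^{-2})^{T/2}\le e^{-Q/2}.$$
By (4), $\sigma_{k/2}(J_{\tilde f}(x))\le e^{-Q/2}+\pi Q^{-2}$. By part 3, passing from $N$ to $Y$ adds at most $Q^4Q^{-6}$. The total is at most $1/Q$, which proves part 4. $\square$

The next lemma uses the freed directions to restore one band of distances.

**Lemma 4 (One band).** *Let $g:\mathbb R^d\to\mathbb R^k$ be $C^1$. Suppose that $\|J_g\|\le1$, that $J_g$ is $Q^8/u$-Lipschitz, and that $\sigma_{k/2}(J_g)\le1/Q$ on $Y$. Then there is a $(1+C/Q)$-Lipschitz map $g':Y\to\mathbb R^k$ with $|g'-g|\le u$ on $Y$ such that*
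$$|g'(x)-g'(y)|\ge(1-3\varepsilon)|x-y|\quad\text{whenever}\quad12\le\log_Q\frac u{|x-y|}\le P-1.$$

*Proof.* Rescale so that $u=Q^{11}$. Then $J=J_g$ is $Q^{-3}$-Lipschitz. Put $a=Q^{11-P}$, so that the band is $Qa\le|x-y|\le1/Q$. Let $N$ be an $a$-net of $Y$. For a pair $x,y$, write $h=x-y$.

*Free directions.* For $x\in Y$, define
$$E(x)=(I+Q^2J(x)J(x)^\top)^{-1},\qquad B(x)=E(x)/\|E(x)\|_F.$$
At least $k/2$ eigenvalues of $E(x)$ are at least $1/2$, so $\|E(x)\|_F^2\ge k/8$. We also have $\|E\|\le1$ and $\|J^\top E\|\le1/(2Q)$. The resolvent identity gives $\|E(x)-E(y)\|\le2|h|/Q$. Since $\|\cdot\|_F\le\sqrt k\|\cdot\|$, these facts imply
$$\|B(x)\|\le\sqrt{8/k},\qquad\|J(x)^\top B(x)\|\le\frac{2}{Q\sqrt k},\qquad\|B(x)-B(y)\|\le\frac{22|h|}{Q\sqrt k}.\tag{5}$$

*The clustered process.* Use Lemma 2 with $W=Q$. Put $S(x)=I-J(x)^\top J(x)$ and $S_z=S(Qz)$, so that $0\preceq S_z\preceq I$. For each $z$, let $G_z:N\to\mathbb R^k$ have independent coordinates, each a centered Gaussian process with kernel $\exp(-h^\top S_zh/2)$. Take the $G_z$ to be independent, and put
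$$G(x)=\sum_z\psi_z(x)G_z(x).$$
Then $G(x)\sim\mathbf N(0,I_k)$ and $G(x)-G(y)\sim\mathbf N(0,\tau^2I_k)$, where
$$\tau^2=|\psi(x)-\psi(y)|^2+\sum_z\psi_z(x)\psi_z(y)\,2\big(1-e^{-h^\top S_zh/2}\big).$$

If $\psi_z(x)>0$, then $|x-Qz|\le Q^2$, and hence $\|S_z-S(x)\|\le2/Q$. We also have
$$\sum_z\psi_z(x)\psi_z(y)=1-\tfrac12|\psi(x)-\psi(y)|^2,\qquad t-t^2/4\le2(1-e^{-t/2})\le t\quad(t\ge0).$$
Together with Lemma 2, these give
$$\tau^2\le|h|^2-|J(x)h|^2+C|h|^2/Q\quad\text{for all }h,\tag{6}$$
$$\tau^2\ge|h|^2-|J(x)h|^2-C|h|^2/Q\quad\text{if }|h|\le2/Q.\tag{7}$$
In particular, $\tau\le2|h|$.

*Choosing a sample.* For each ordered pair $x,y\in N$ with $|h|\le Q$, including $x=y$, we require
$$|G(y)|\le2\sqrt k,\qquad|G(x)-G(y)|\le2\tau\sqrt k,\qquad\big||B(x)(G(x)-G(y))|-\tau\big|\le\varepsilon\tau.\tag{8}$$
For standard Gaussian $\xi$, the function $|B(x)\xi|$ is $\sqrt{8/k}$-Lipschitz and has second moment 1. By the Gaussian Poincaré inequality, its mean lies in $[1-8/k,1]$. Gaussian concentration now shows that (8) fails with probability at most $4e^{-\varepsilon^2k/64}$.

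This failure event depends only on the $G_z$ with $\psi_z(x)+\psi_z(y)>0$. If another pair involves one of these processes, both of its points lie within $2Q\sqrt d+2Q\le Q^2/2$ of $x$. By (3), there are at most $(8Q^2/a)^{2D}\le Q^{2PD}$ such pairs. By (1), the local lemma applies. Fix a sample for which (8) holds for every pair, and define on $N$
$$g'(x)=g(x)+(1-\varepsilon)B(x)G(x).$$

*Distances on the net.* By (5) and (8), $|g'-g|\le6$ on $N$. If $|h|>Q$, it follows that $|g'(x)-g'(y)|\le(1+12/Q)|h|$.

If $|h|\le Q$, then Taylor's formula, (5) and (8) give
$$g'(x)-g'(y)=J(x)h+(1-\varepsilon)B(x)(G(x)-G(y))+O(|h|/Q).$$
By (5) and (8), the first two terms have inner product at most $4|h|\tau/Q$ in absolute value. Therefore
$$|g'(x)-g'(y)|^2=|J(x)h|^2+(1-\varepsilon)^2|B(x)(G(x)-G(y))|^2+O(|h|^2/Q).$$
Since $(1-\varepsilon)(1+\varepsilon)\le1$, inequalities (6) and (8) bound this above by $(1+C/Q)|h|^2$. If $|h|\le2/Q$, inequalities (7) and (8) bound it below by $((1-\varepsilon)^4-C/Q)|h|^2$.

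*Extension.* Extend $g'$ from $N$ to $Y$ by Kirszbraun's theorem. Then $|g'-g|\le6+3a\le u$ on $Y$.

Now let $x,y$ be a pair in the band. Moving both to nearest net points changes their distance, and the distance of their images, by $O(a)=O(|h|/Q)$. These net points are at most $2/Q$ apart. Hence
$$|g'(x)-g'(y)|\ge\big((1-\varepsilon)^2-C/Q\big)|h|\ge(1-3\varepsilon)|h|.\qquad\square$$

The sampling error $\varepsilon$ affects only the lower bound in the current band. The upper bound loses only $O(1/Q)$, so the construction can be iterated.

**Lemma 5 (A block of bands).** *For every $u>0$, there is a 1-Lipschitz map $f_u:\mathcal H\to\mathbb R^k$ with $|f_u|\le3u$ and the following property. If $x,y\in X$ and*
$$\log_Q\frac u{|x-y|}\in[jP+12,\,(j+1)P-2]\quad\text{for some integer }0\le j<L,$$
*then $|f_u(x)-f_u(y)|\ge(1-6\varepsilon)|x-y|$.*

*Proof.* Put $u_j=uQ^{-jP}$, and start with $f^0=0$ on $Y$. Given a 1-Lipschitz map $f^j$, apply Lemma 3 at scale $u_j$ and divide the result by $1+1/Q$. Then apply Lemma 4 at the same scale and divide by $1+C/Q$. This produces a 1-Lipschitz map $f^{j+1}$ on $Y$ with
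$$|f^{j+1}-\beta f^j|\le2u_j,\qquad\beta=(1+1/Q)^{-1}(1+C/Q)^{-1}.$$
Summing gives $|f^L-\beta^{L-j}f^j|\le3u_j$. In particular, $|f^L|\le3u$. By (1), we have $\beta^L\ge1-\varepsilon$.

Suppose that $x,y\in Y$ satisfy $Qu_{j+1}\le|x-y|\le Q^{-12}u_j$. Lemma 4 at stage $j$ gives
$$|f^L(x)-f^L(y)|\ge\beta^L(1-3\varepsilon)|x-y|-6u_{j+1}\ge(1-5\varepsilon)|x-y|.$$
The map $\iota$ sends every pair in the statement to a pair of this kind, and it loses at most a further factor $1-\varepsilon$. To obtain $f_u$, extend $f^L\circ\iota$ to $\mathcal H$ by Kirszbraun's theorem and project its values onto the ball of radius $3u$. $\square$

**Proof of Theorem 2.** For $0\le s<q$ and $t\in\mathbb Z$, put
$$e_{s,t}=14s+PM(s+qt).$$
Thus $e_{s,t+1}-e_{s,t}=PL$.

Fix $s$ and a base point $x_0\in X$. With $c_b$ as in Condition 3, define
$$u_t=Q^{-e_{s,t}},\qquad b_t=2^KQu_{t+1},\qquad F_t=f_{u_t}\circ c_{b_t},$$
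$$F^{(s)}(x)=\sum_{t\in\mathbb Z}\big(F_t(x)-F_t(x_0)\big).$$

*One block dominates.* Take distinct $x,y\in X$, and put $h=x-y$. Let $t$ be the index with $Qu_{t+1}<|h|\le Qu_t$. The finer blocks change the difference $F^{(s)}(x)-F^{(s)}(y)$ by at most
$$\sum_{t'>t}6u_{t'}\le12|h|/Q\le\varepsilon|h|.$$
For the coarser block $t-i$, where $i\ge1$, we have
$$2^{-iK}b_{t-i}=Qu_t\,(Q^{PL}2^{-K})^{i-1}\ge|h|.$$
By Condition 3, this block contributes at most $\varepsilon^i|h|$. These estimates show that the series converges and that
$$\Big||F^{(s)}(x)-F^{(s)}(y)|-|F_t(x)-F_t(y)|\Big|\le3\varepsilon|h|.\tag{9}$$
In particular, $F^{(s)}$ is $(1+3\varepsilon)$-Lipschitz.

*Most shifts preserve the pair.* Put $r=-\log_Q|h|$, so that $e_{s,t}-1\le r<e_{s,t+1}-1$. Call $s$ *good* for the pair if both of the following hold:

- $r\notin(14s-2,\,14s+12)+P\mathbb Z$;
- $r\notin(e_{s,t'}-K-2,\,e_{s,t'})$ for every $t'\in\mathbb Z$.

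Suppose that $s$ is good. The first property places $r-e_{s,t}=\log_Q(u_t/|h|)$ in one of the bands of Lemma 5. The second gives $|h|\ge Q^{K+2}u_{t+1}\ge Qb_t$. Hence
$$|F_t(x)-F_t(y)|\ge(1-6\varepsilon)|h|-2b_t\ge(1-7\varepsilon)|h|.$$
By (9), $|F^{(s)}(x)-F^{(s)}(y)|\ge(1-10\varepsilon)|h|$.

Because $P=14q$, the first property fails for at most one $s$. Distinct exponents $e_{s,t}$ differ by more than $P(M-1)\ge K+2$, so the second also fails for at most one $s$. Every pair therefore has at least $q-2$ good shifts.

*The embedding.* Let $F=q^{-1/2}(F^{(0)},\dots,F^{(q-1)})$. This map is $(1+3\varepsilon)$-Lipschitz, and
$$|F(x)-F(y)|\ge\sqrt{1-2/q}\,(1-10\varepsilon)|h|\ge(1-12\varepsilon)|h|.$$
Its target dimension is $qk$, which has the claimed order by (2). $\square$

## B Intermediate Results for Theorems 3 and 4

**Lemma 6.** *Every $n$-point set $X\subset\mathcal H$ with $n\ge2$ satisfies Condition 3 with $K=\lceil\log_2n\rceil$.*

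*Proof.* Put $a=b/n$. Join two points of $X$ when their distance is at most $a$, and choose a spanning forest of this graph. Process its edges one at a time.

Let $x',y'$ be the current images of the endpoints of an edge, and let $\Pi$ be the nearest-point projection onto the closed ball of radius $a$ about $x'$. Apply to all current images the map
$$p\mapsto p-\Pi(p)+x'.$$
This map is 1-Lipschitz, because projections onto closed convex sets are firmly nonexpansive. It moves each point by at most $a$ and sends the whole ball to $x'$. Earlier steps have not increased any distance, so $|x'-y'|\le a$ and the two endpoints are identified.

There are fewer than $n$ steps. Their composition $c_b$ is therefore 1-Lipschitz and moves each point by at most $b$. It is constant on every component of the graph, so it identifies every pair at distance at most $2^{-K}b\le a$. $\square$

**Lemma 7.** *Let $Z$ be a finite Euclidean set and $0<\delta\le1/2$. Then $(Z,|x-y|^{1-\delta})$ is isometric to a subset of a Hilbert space that satisfies Condition 3 with $K=\lceil\delta^{-1}\log_2(2/\varepsilon)\rceil$.*

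*Proof.* Put $\alpha=1-\delta$. We use Schoenberg's representation of the snowflake, based on the identity
$$t^{2\alpha}=\frac\alpha{\Gamma(\delta)}\int_0^\infty(1-e^{-\lambda t^2})\lambda^{-1-\alpha}\,d\lambda.$$
Let $\phi_\lambda(x)\in\mathbb R^Z$ be the columns of the positive semidefinite square root of the matrix $(e^{-\lambda|x-y|^2})_{x,y\in Z}$. Fix $x_0\in Z$, and define $\Psi:Z\to L^2((0,\infty);\mathbb R^Z)$ by
$$\Psi(x)(\lambda)=\Big(\frac{\alpha\lambda^{-1-\alpha}}{2\Gamma(\delta)}\Big)^{1/2}\big(\phi_\lambda(x)-\phi_\lambda(x_0)\big).$$
The identity gives $|\Psi(x)-\Psi(y)|=|x-y|^\alpha$.

Let $c_b$ be multiplication by the indicator of $\lambda\le\lambda_0$, where $\lambda_0=b^{-2/\alpha}$. This is an orthogonal projection, so it is 1-Lipschitz. Moreover,
$$|c_b\Psi(x)-\Psi(x)|^2\le\lambda_0^{-\alpha}/\Gamma(\delta)\le b^2.$$

Write $\rho=|x-y|^\alpha$. The inequality $1-e^{-t}\le t$ gives
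$$|c_b\Psi(x)-c_b\Psi(y)|^2\le\frac\alpha{\Gamma(1+\delta)}|x-y|^2\lambda_0^\delta\le2\rho^2(\rho/b)^{2\delta/\alpha}.$$
If $\rho\le2^{-iK}b$, then the distance $\rho$ is multiplied by at most $\sqrt2\,2^{-iK\delta}\le\varepsilon^i$. This is Condition 3. $\square$
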